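# Universal consistency and asymptotic normality of a smooth estimator of the quantile density function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile density estimator of Soni, Dewan and Jain (2012) is studied for uncensored i.i.d. data. The kernel is a symmetric, compactly supported Lipschitz density that is positive at zero. The inner bandwidth $b$ and the outer bandwidth $h$ tend to zero, and $w=\max(h,b)$. If $nb\to\infty$ and $\liminf nw^2>0$, then for every distribution the estimator is strongly consistent at almost every point. For nonincreasing $w$ both conditions are necessary. Exact bandwidth conditions are also found for uniform consistency on classes of continuously differentiable quantile functions. Where the quantile density is positive and locally Lipschitz, asymptotic normality about the mean, with an explicit variance, needs only $nb\to\infty$.

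**Keywords:** *Quantile density function, kernel estimators, universal consistency, maximal inequality.*

## 1 Introduction

Many lifetime models are specified most easily through their quantiles. The derivative of the quantile function then plays the part of the density. It determines the asymptotic variance of sample quantiles and the hazard quantile function (Parzen (1979), Nair and Sankaran (2009)). Because a quantile function is monotone, this derivative exists almost everywhere for every distribution. It is therefore natural to ask whether it can be estimated without any assumption on the distribution.

Let $X_1,X_2,\dots$ be independent with an arbitrary distribution function $F$, and put

$$Q(u)=\inf\{x:F(x)\ge u\},\qquad q(u)=Q'(u),\qquad 0<u<1. \tag{1.1}$$

If $F$ has a density $f$, then $q=1/f(Q)$ almost everywhere. Throughout, the kernel $K$ is assumed to be

(i) a symmetric probability density vanishing outside $[-1,1]$;

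(ii) Lipschitz on the real line;

(iii) positive at zero.

Write $K_h(x)=K(x/h)/h$ and $f_n(x)=n^{-1}\sum_iK_b(x-X_i)$. Let $Q_n(t)=X_{(\lceil nt\rceil)}$ be the empirical quantile function. Apart from boundary terms, the two estimators compared by Jones (1992) are

$$q_n^{j1}(u)=\frac1{f_n(Q_n(u))},\qquad q_n^{j2}(u)=\sum_{i=1}^{n-1}K_h\Big(\frac in-u\Big)(X_{(i+1)}-X_{(i)}). \tag{1.2}$$

Falk (1986) proved asymptotic normality of $q_n^{j2}$ when $Q''$ is locally bounded and $nh^2\to\infty$. See also Csörgő et al. (1991). Cheng (1995) obtained uniform consistency of generalised kernel estimators on compact subintervals of $(0,1)$. Deheuvels and Mason (1992) gave strong limit laws for the underlying increments of the quantile process, and Chesneau et al. (2016) considered wavelet estimators. Franguridi (2022) proved strong uniform consistency on $[0,1]$ of a renormalised $q_n^{j2}$, for a continuously differentiable density bounded away from zero on a compact interval. Jacobsen and Neumeyer (2026) proved asymptotic normality of local polynomial estimators when $Q$ is at least twice continuously differentiable and $nh^2/((\log n)^2\log\log n)\to\infty$. For ordinary densities there is a consistency theory free of smoothness assumptions (Devroye (1983)). We know of no such theory for $q$.

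Soni et al. (2012) smoothed $q_n^{j1}$ a second time, using $b=h$. Their Theorem 2.2 asserts uniform consistency, and their Theorem 2.3 asserts asymptotic normality with the factor $\sqrt n$. Their arguments assume higher derivatives, and both statements need correction. For uniform data their estimator tends to $\log2$ at $u=0$, while $q=1$. At interior points its standard deviation has order $(nh)^{-1/2}$.

In Section 2 these theorems are replaced by three stronger ones, for arbitrary $h,b\to0$. Put $w=\max(h,b)$.

* Theorem 2.1 makes no assumption on $F$. Weak consistency almost everywhere holds for all $F$ exactly when $nb\to\infty$. For nonincreasing $w$, strong consistency almost everywhere holds for all $F$ exactly when, in addition, $\liminf nw^2>0$. The same threshold for strong consistency applies to both estimators in (1.2).
* Theorem 2.2 gives the exact bandwidth conditions for uniform consistency when $Q$ is continuously differentiable. If $q$ is continuous on $[0,1]$, a renormalised version covers the whole interval, even when the support has finitely many gaps.
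* Theorem 2.3 gives the variance and the normal limit for positive, locally Lipschitz $q$, with no lower bound on the bandwidths other than $nb\to\infty$. It also gives the bias when $q$ is twice continuously differentiable.

The threshold in Theorem 2.1 contains no iterated logarithm, although the smoothing window is displaced by an amount of order $(n^{-1}\log\log n)^{1/2}$ infinitely often. Deheuvels (1997) found that the almost sure rates of local increments of the uniform quantile process also change at windows of size $n^{-1/2}$. Our maximal inequality and counterexample are probabilistic relatives of the results of Nagel and Stein (1984) and Littlewood (1927) on approach regions. Maximal operators with random centres also appear in Aimar and Gómez (2021).

Section 3 contains examples, and Section 4 compares mean square errors.

## 2 Estimation of quantile density function

Let $h=h(n)$ and $b=b(n)$ be positive sequences tending to zero, and write $g_n=q_n^{j1}$. The estimator is

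$$q_n(u)=\int_0^1K_h(t-u)\,g_n(t)\,dt=\frac1h\int_0^1\frac{K((t-u)/h)}{f_n(Q_n(t))}\,dt. \tag{2.1}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. Fix $\kappa,\rho>0$ such that $K\ge\kappa$ on $[-\rho,\rho]$. We have

$$\frac1{g_n(t)}=\int_0^1K_b(Q_n(s)-Q_n(t))\,ds,\qquad g_n\le\frac{nb}{K(0)}. \tag{2.2}$$

If $Q_n$ oscillates by at most $d$ on an interval $J$, then

$$\int_Jg_n(t)\,dt\le\frac{b+d/\rho}{\kappa}. \tag{2.3}$$

Indeed, $J$ splits into at most $1+d/(\rho b)$ sets $B$ on which the oscillation is at most $\rho b$. On each of them, (2.2) gives $g_n\le b/(\kappa|B|)$.

For positive integers $A$ and $1/\delta$, let $p=\lceil1/(\delta b)\rceil$. The intervals $((j-1)/p,j/p]$, $1\le j\le p$, are called *cells*. Given $u_n\in[0,1]$, let $\mathcal J_n=\mathcal J_n(A,\delta)$ be the family of cells that meet $[u_n-Aw,u_n+Aw]$. For $J=(s,t]$ write $H[J]=H(t)-H(s)$.

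Three lemmas are needed. The first is deterministic, and it also holds along subsequences.

**Lemma 2.1.** *Let $a\ge0$, and let $H_n$ be nondecreasing functions with*

$$\sum_{J\in\mathcal J_n}\big|H_n[J]-a|J|\big|=o(w)\quad\text{for all }A,\delta. \tag{2.4}$$

*Suppose that either*

*(a) $H_n=Q_n$ and $u_n$ stays in a compact subset of $(0,1)$; or*

*(b) $b=o(h)$ and $Q_n-H_n$ is a nondecreasing step function with a bounded number of jumps.*

*Then $\int_0^1K_h(t-u_n)|g_n(t)-a|\,dt\to0$. If $a\ge1$, condition (2.4) is needed only for $A=4$.*

*Proof.* Let $R=2/a$ if $a>0$, and let $R$ be any large number if $a=0$. Fix $A\ge R+2$ and a small $\delta$. For a cell $J$ meeting $[u_n-h,u_n+h]$, let $J^*$ be the union of the cells that meet the closed $Rb$-neighbourhood of $J$. All these cells belong to $\mathcal J_n$.

Call $J$ *good* if this neighbourhood lies in $(0,1]$, the function $Q_n-H_n$ is constant on the closure of $J^*$, and

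$$\sum_{J'\subset J^*}\big|H_n[J']-a|J'|\big|\le\delta b.$$

Otherwise call $J$ *bad*. Each cell lies in a bounded number of the sets $J^*$. By (2.4), the displayed condition therefore fails for $o(w/b)$ cells. The other two conditions eventually hold in case (a), and they fail for $O(1)=o(w/b)$ cells in case (b). So there are $o(w/b)$ bad cells.

Let $t$ belong to a good cell $J$. Comparing with the neighbouring grid points and using monotonicity, we get

$$|Q_n(s)-Q_n(t)-a(s-t)|\le(1+2a)\delta b,\qquad s\in J^*. \tag{2.5}$$

Suppose that $a>0$ and $(1+2a)\delta<1$. Apply (2.5) at $s=t\pm Rb$. By monotonicity, the integrand in (2.2) vanishes for $|s-t|\ge Rb$. Since $K$ is Lipschitz,

$$\frac1{g_n(t)}=\int K_b(a(s-t))\,ds+O(\delta)=\frac1a+O(\delta).$$

If $a=0$ and $\delta\le\rho$, then (2.5) gives $1/g_n(t)\ge2R\kappa$. In either case, the choice of $\delta$ and $R$ makes $|g_n-a|$ as small as we wish, uniformly on the good cells.

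For large $n$ with $h\le b$ there are no bad cells, because their number is $o(1)$. For $h>b$, (2.3) bounds their contribution by

$$\frac Ch\sum_{J\text{ bad}}\big(b+H_n[J]\big)\le\frac Ch\sum_{J\text{ bad}}\Big((1+a)b+\big|H_n[J]-a|J|\big|\Big)=o(1).$$

In case (b), we apply (2.3) after splitting each cell at the jumps of $Q_n-H_n$. □

We may write $X_i=Q(U_i)$ with independent uniform $U_i$. Let $V_n(t)=U_{(\lceil nt\rceil)}$ and $V_n(0)=0$, so that $Q_n=Q(V_n)$. The quantity $\Delta_n=\sup_t|V_n(t)-t|$ equals the Kolmogorov statistic, which is a reverse submartingale (Shorack and Wellner (1986)). Also $\mathbb P(\Delta_n>x)\le2e^{-2nx^2}$ (Massart (1990)). Doob's $L^2$ inequality gives

$$\mathbb E\sup_{n\ge m}\Delta_n\le2(\mathbb E\Delta_m^2)^{1/2}\le2m^{-1/2}. \tag{2.6}$$

The second lemma is an analogue for spacings of the multinomial inequality in Devroye (1983).

**Lemma 2.2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon\geq 1$ with the following property. If $n/p\ge C_\varepsilon$ and $\mathcal J$ is a family of cells of length $1/p$ with total length $\ell$, then*

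$$\mathbb P\Big(\sum_{J\in\mathcal J}\big|V_n[J]-|J|\big|>\varepsilon\ell\Big)\le2e^{-n\ell/C_\varepsilon}.$$

*Proof.* On this event, some subfamily satisfies $|\sum(V_n[J]-|J|)|>\varepsilon\ell/2$. For a fixed subfamily, $\sum V_n[J]$ is a sum of $r$ distinct uniform spacings, where $|r-n\sum|J||\le p\ell$. By exchangeability of the spacings, it is distributed as $U_{(r)}$.

If $p/n\le\varepsilon/4$, the probability for this subfamily is thus at most $\mathbb P(|U_{(r)}-r/n|>\varepsilon\ell/4)$, with $r\le2n\ell$. Bernstein's inequality for the binomial distribution bounds this by $2e^{-c\varepsilon^2n\ell}$. There are $2^{p\ell}$ subfamilies, and this factor is absorbed when $n/p$ is large. □

Put $D_n=\sum_{J\in\mathcal J_n}|V_n[J]-|J||$. The total length of $\mathcal J_n$ is eventually between $w$ and $(2A+2)w$. Lemma 2.2 has two consequences.

**(D1)** If $nb\to\infty$, then $D_n=o_P(w)$ for each nonrandom sequence $u_n$.

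**(D2)** If also $nw/\log n\to\infty$, then almost surely $D_n=o(w)$ for all sequences $u_n$ and all $A,\delta$.

To get (D2), apply the Borel–Cantelli lemma to the at most $n^3$ families of consecutive cells with $p\le n/C_\varepsilon$ and $n\ell\ge5C_\varepsilon\log n$.

Let $dQ$ be the measure with $dQ([s,t))=Q(t)-Q(s)$, and let $\nu_a=|dQ-a\,dt|$ be the total variation measure. Write $W_n(u,r)=(V_n(u)-r,V_n(u)+r)$. If $D_n<w$ and $B=2A+3$, then $V_n$ maps the closures of the cells of $\mathcal J_n$ into $W_n(u_n,Bw)$. Hence

$$\sum_{J\in\mathcal J_n}\big|Q_n[J]-a|J|\big|\le\nu_a\big(W_n(u_n,Bw)\big)+aD_n. \tag{2.7}$$

The third lemma controls the first term on the right. It is a differentiation theorem for randomly displaced windows.

**Lemma 2.3.** *For every $F$, with probability one, for almost every $u$ and every $\theta\in(0,1]$,*

$$\Theta(u):=\lim_{r_0\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\theta n^{-1/2}\le r\le r_0}\frac{\nu_{q(u)}(W_n(u,r))}{2r}=0.$$

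*Proof.* It suffices to treat a fixed rational $\theta$. For a finite measure $\mu$ define

$$\mathcal M\mu(u)=\sup_n\ \sup_{r\ge\theta n^{-1/2}}\frac{\mu(W_n(u,r))}{2r}.$$

We first show that, for $\lambda>0$,

$$\mathbb E\,\big|\{u\in(0,1):\mathcal M\mu(u)>\lambda\}\big|\le\frac{10\,\mu(\mathbb R)}{\theta\lambda}. \tag{2.8}$$

Let $O$ be the union of all bounded open intervals $I$ with $\mu(I)>\lambda|I|$. This set is nonrandom. Each compact subset of $O$ is covered by finitely many such intervals with overlap at most two. So $|O|\le2\mu(\mathbb R)/\lambda$.

Let $I_k$ be the components of $O$. If $\mathcal M\mu(u)>\lambda$, then some $W_n(u,r)$ with $r\ge\theta n^{-1/2}$ lies in some $I_k$. This forces $n\ge m_k:=\lceil\theta^2|I_k|^{-2}\rceil$. Hence $u$ is within distance $\sup_{n\ge m_k}\Delta_n$ of $I_k$. By (2.6), the left side of (2.8) is at most

$$\sum_k\big(|I_k|+4m_k^{-1/2}\big)\le5|O|/\theta,$$

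which proves (2.8).

Now fix a compact interval $I\subset(0,1)$ and $\varepsilon>0$. On $I$, write $dQ=q\,dt+\mu_s$ with $\mu_s$ singular. Choose a continuous $\varphi$ and a compact Lebesgue null set $\Lambda$ so that the measure $\mu=|q-\varphi|\,dt+\mu_s|_{\Lambda^c}$ on $I$ has mass less than $\varepsilon$.

Almost surely $\Delta_n\to0$. For every $u\notin\Lambda$ in the interior of $I$ at which $q(u)$ exists, we then have

$$\Theta(u)\le\mathcal M\mu(u)+|\varphi(u)-q(u)|.$$

By (2.8) and Markov's inequality,

$$\mathbb E|\{u\in I:\Theta(u)>2\lambda\}|\le(10/\theta+1)\varepsilon/\lambda.$$

Let $\varepsilon\downarrow0$, then $\lambda\downarrow0$, and then let $I$ increase to $(0,1)$. □

Call $u$ a *Lebesgue point* if $\nu_{q(u)}([u-r,u+r])=o(r)$ as $r\downarrow0$. By Lebesgue's differentiation theorem, almost every $u$ is such a point, whatever $F$ may be. The first theorem gives consistency for arbitrary distributions.

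**Theorem 2.1.**

*(a) If $nb\to\infty$, then for every $F$, $q_n(u)\to q(u)$ in probability at every Lebesgue point. If $nb\not\to\infty$, this convergence fails at every $u$ for some uniform distribution.*

*(b) If $nb\to\infty$ and $\liminf nw^2>0$, then for every $F$, with probability one, $q_n(u)\to q(u)$ for almost every $u$.*

*(c) If $w$ is nonincreasing and $\liminf nw^2=0$, there is an absolutely continuous $F$ with bounded support and $q>0$ almost everywhere such that, for each $u\in(0,1)$, $\liminf q_n(u)=0$ almost surely.*

*Thus, for nonincreasing $w$, the conditions in (b) are necessary and sufficient for its conclusion.*

*Proof.* (a) Let $u$ be a Lebesgue point and $a=q(u)$. We show that $\nu_a(W_n(u,Bw))=o_P(w)$ for each $B$. The event $\Omega_n=\{|V_n(u)-u|\le Ln^{-1/2}\}$ has probability at least $1-2e^{-2L^2}$.

If $w\ge n^{-1/2}$, then on $\Omega_n$ the window lies within distance $(L+B)w$ of $u$. Its $\nu_a$-measure is therefore $o(w)$.

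If $w<n^{-1/2}$, we use the fact that the beta density of $V_n(u)$ is at most $C\sqrt n$. With $r=(L+B)n^{-1/2}$, Fubini's theorem gives

$$\mathbb E\big[\nu_a(W_n(u,Bw));\Omega_n\big]\le C\sqrt n\cdot2Bw\cdot\nu_a([u-r,u+r])=o(w).$$

Since $L$ is arbitrary, the claim follows. By (D1) and (2.7), condition (2.4) holds in probability. Every subsequence has a further subsequence along which these countably many conditions hold almost surely, and Lemma 2.1 applies along it.

If $nb$ is bounded along a subsequence, then (2.2) bounds $q_n$ along it by a constant that does not depend on $F$. A uniform distribution on a long enough interval has a larger $q$.

(b) Here $nw/\log n\to\infty$. Combine (D2), Lemma 2.3, (2.7) and Lemma 2.1.

(c) Choose $n_j\uparrow\infty$ so that $\ell_j=j\max(w(n_j),n_j^{-3/4})$ satisfies $j2^j\ell_j\le n_j^{-1/2}$. Let

$$S_j=(0,1)\cap\bigcup_{k\ge0}[k2^j\ell_j,\ k2^j\ell_j+\ell_j].$$

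Then $|S_j|\le2^{-j}+\ell_j\le2^{1-j}$, so almost every point belongs to only finitely many $S_j$. Choose $\varepsilon_j\in(0,1)$ with $\varepsilon_j\ell_j\le j^{-1}\min_{n_j\le n\le2n_j}b(n)$, and set

$$q(t)=\prod_{j:\,t\in S_j}\varepsilon_j,\qquad Q(t)=\int_0^tq(s)\,ds.$$

Since $0<q\le1$ almost everywhere, the corresponding $F$ is absolutely continuous with bounded support.

Fix $u\in(0,1)$. Let $\Gamma_j$ be the event that

* $|V_{2n_j}(u)-V_{n_j}(u)|>2^{j+1}\ell_j$; and
* every open subinterval of $(0,1)$ of length $\ell_j/10$ contains at least $n_j\ell_j/20$ of $U_1,\dots,U_{n_j}$.

By Bahadur (1966), $V_n(u)-u=-n^{-1}\sum_{i\le n}(1\{U_i\le u\}-u)+o_P(n^{-1/2})$. So $\sqrt n(V_{2n}(u)-V_n(u))$ converges in law to $N(0,u(1-u)/2)$. As $2^j\ell_j\sqrt{n_j}\to0$, the first requirement holds with probability tending to one. So does the second, by Chernoff's bound and a union bound over a grid, because $n_j\ell_j\ge n_j^{1/4}$. Hence $\mathbb P(\Gamma_j)\to1$, and almost surely $\Gamma_j$ occurs infinitely often.

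Suppose that $\Gamma_j$ occurs and $j$ is large. None of $U_1,\dots,U_n$ lies strictly between $V_n(u)$ and $V_{n+1}(u)$. Between $n_j$ and $2n_j$, the sequence $V_n(u)$ therefore moves in steps of at most $\ell_j/10$. It crosses more than two periods of $S_j$. So for some $n$ in this range, $V_n(u)$ lies in the middle third of a component $I$ of $S_j$ of length $\ell_j$.

For this $n$ we have $h,b\le\ell_j/j$, because $w$ is nonincreasing. Each outer third of $I$ contains at least $n\ell_j/40>nh+1$ sample points. Thus $V_n(t)\in I$ whenever $|t-u|\le h$. The interval $Q(I)$ has length at most $\varepsilon_j\ell_j\le b/j\le\rho b$. Consequently

$$f_n(Q_n(t))\ge\frac{\kappa\ell_j}{40b}\ge\frac{\kappa j}{40}\qquad\text{for }|t-u|\le h,$$

and $q_n(u)\le40/(\kappa j)$. □

The threshold $n^{-1/2}$ is not peculiar to (2.1).

**Corollary 2.1.** *Parts (b) and (c) of Theorem 2.1 hold for $q_n^{j1}$ and for $q_n^{j2}$, with $h=b=w$ denoting the single bandwidth of the estimator.*

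*Proof.* Under the conditions of (b), almost surely (2.4) holds for almost every $u$, with $H_n=Q_n$, $u_n=u$ and $a=q(u)$. Since $h=b$, there are eventually no bad cells in the proof of Lemma 2.1. Hence $g_n(u)\to a$.

By monotonicity, (2.4) also gives $\sup_{|t-u|\le h}|Q_n(t)-Q_n(u)-a(t-u)|=o(h)$. Therefore

$$q_n^{j2}(u)=-\int(Q_n(t)-Q_n(u))\,(K_h)'(t-u)\,dt\to a.$$

At the times $n$ found in the proof of (c), we have $q_n^{j1}(u)\le40/(\kappa j)$ and $q_n^{j2}(u)\le\|K\|_\infty|Q(I)|/h\le\|K\|_\infty/j$. □

We turn to uniform consistency. To reach the endpoints we use the normalisation that Franguridi (2022) applied to $q_n^{j2}$:

$$\bar q_n(u)=q_n(u)\Big/\int_0^1K_h(t-u)\,dt.$$

This equals $q_n$ on $[h,1-h]$. Let $\mathcal C$ be the class of distributions for which $Q(t)$ is the sum of $\int_0^tq$, with $q\ge0$ continuous on $[0,1]$, and a nondecreasing step function with finitely many jumps. The jumps are gaps in the support. In both parts of the next theorem $q$ may vanish, so atoms and unbounded densities are allowed.

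**Theorem 2.2.** *In each statement, convergence may be read either almost surely or in probability.*

*(a) Let $I\subset(0,1)$ be a compact interval of positive length. Then $\sup_I|q_n-q|\to0$ for every $F$ whose $Q$ is continuously differentiable near $I$ if and only if*

$$nb\to\infty\quad\text{and}\quad nw/\log n\to\infty.$$

*(b) We have $\sup_{[0,1]}|\bar q_n-q|\to0$ for every $F\in\mathcal C$ if and only if*

$$nb\to\infty,\quad nh/\log n\to\infty\quad\text{and}\quad b/h\to0.$$

*Proof. Sufficiency.* Fix an outcome for which (D2) holds and $\Delta_n\to0$. By compactness, it is enough to show that the estimator at $u_n$ tends to $a=q(u)$ along any subsequence with $u_n\to u$.

In (a), continuity of $q$ makes the right side of (2.7) $o(w)$, and Lemma 2.1(a) applies.

In (b), take $H_n(t)=\int_0^{V_n(t)}q$. The argument for (2.7), with $q\,dt$ in place of $dQ$, gives (2.4). Now apply Lemma 2.1(b), noting that $\int_0^1K_h(t-u_n)\,dt\ge1/2$ for large $n$.

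*Necessity in (a).* Theorem 2.1(a) shows that $nb\to\infty$ is needed. Assume this, and suppose that $nw\le C_0\log n$ along a subsequence. Let $F$ be uniform on $(0,1)$. Represent its spacings as $Y_i/(Y_1+\dots+Y_{n+1})$, with independent standard exponential $Y_i$.

Choose $m\ge c/w$ points $u_{n,k}\in I$ that are more than $14w$ apart. Let $\mathbb P_k$ be the law obtained when the $Y_i$ with $|i/n-u_{n,k}|\le6w$ are multiplied by $a=1+\varepsilon$. Under $\mathbb P$, the likelihood ratios $d\mathbb P_k/d\mathbb P$ are independent with mean one. For a small fixed $\varepsilon>0$, their second moments are at most

$$(1-\varepsilon^2)^{-13nw}\le\sqrt n.$$

Their average thus has variance at most $\sqrt n/m\to0$. So the total variation distance between $m^{-1}\sum_k\mathbb P_k$ and $\mathbb P$ tends to zero.

Take any sequence $k=k(n)$ and $u_n=u_{n,k}$. On the cells of $\mathcal J_n(4,\delta)$, the modification multiplies all increments $V_n[J]$ by one factor $a+o_P(1)$. By (D1), condition (2.4) holds in $\mathbb P_k$-probability for $A=4$. Lemma 2.1 and the subsequence argument give $q_n(u_{n,k})\to1+\varepsilon$ in $\mathbb P_k$-probability. This is uniform in $k$, since $k(n)$ was arbitrary.

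Therefore $\sup_I|q_n-1|>\varepsilon/2$ with probability tending to one under the mixture, and hence under $\mathbb P$.

*Necessity in (b).* The preceding arguments used only uniform distributions, which belong to $\mathcal C$. So $nb\to\infty$ and $nw/\log n\to\infty$. It remains to show that $b/h\to0$.

Suppose that $h\le C_0b$ along a subsequence, and let $F$ be uniform on $(0,1)$. By (D1) with $u_n=0$, we have $\sup_{0<t\le Ab}|Q_n(t)-t|=o_P(b)$ for each $A$. Put $\mathcal K(y)=\int_{-\infty}^yK$. Then (2.2) gives $1/g_n(t)=\mathcal K(t/b)+o_P(1)$ uniformly for $0<t\le h$. Hence

$$q_n(0)=\int_0^1\frac{K(y)}{\mathcal K(yh/b)}\,dy+o_P(1). \tag{2.9}$$

Thus $\bar q_n(0)=2q_n(0)\ge2\int_0^1K(y)/\mathcal K(C_0y)\,dy+o_P(1)$. The constant on the right exceeds $1=q(0)$, because $K(0)>0$ and $\mathcal K(0)=1/2$. □

The null sets in (D2) and Lemma 2.3 do not depend on the bandwidths. Theorem 2.1(b) and the sufficiency parts of Theorem 2.2 therefore hold also for data-driven bandwidths that satisfy the stated conditions almost surely.

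The last theorem gives the limiting distribution. Put $\mu_2=\int x^2K(x)\,dx$.

**Theorem 2.3.** *Let $0<u<1$. Suppose that, near $u$, $Q$ is differentiable and $q$ is positive and Hölder continuous of order $\gamma\in(0,1]$. Assume that $nb\to\infty$ and $wb^{2\gamma-2}\to0$. The second condition is automatic if $\gamma=1$, or if $b=h$ and $\gamma>1/2$. Put $a=q(u)$ and*

$$\sigma_n^2=\frac{a^2}n\int(K_h*K_{b/a})^2(t)\,dt.$$

*Then $\sigma_n^2$ has exact order $1/(nw)$, $\operatorname{Var}q_n(u)\sim\sigma_n^2$, and*

$$\frac{q_n(u)-\mathbb Eq_n(u)}{\sigma_n}\xrightarrow{d}N(0,1).$$

*If $q$ is twice continuously differentiable near $u$, then*

$$\mathbb Eq_n(u)-q(u)=\beta_n+o\Big(w^2+\frac1{nb}\Big)+O(n^{-1/2}),$$

*where*

$$\beta_n=\frac{\mu_2}2\big\{h^2q''(u)-b^2a^2f''(Q(u))\big\}-\frac{a^2}{nb}\Big\{K(0)-\int K^2\Big\}. \tag{2.10}$$

*Proof.* Put $N=nb$, $G_i=1/f_n(X_{(i)})$ and $k_i=\int_{(i-1)/n}^{i/n}K_h(t-u)\,dt$. For large $n$,

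$$q_n(u)=\sum_ik_iG_i,\qquad\sum_ik_i=1,\qquad0\le k_i\le\frac C{nh}.$$

All estimates below are uniform over the indices $i$ with $k_i>0$. For these indices, $i/n\to u$.

*Step 1: representation.* Let $T(z)=Q(1-e^{-z})$. Keep $T$ on a small interval around $-\log(1-u)$, and continue it along its tangent lines outside this interval. For large $n$ this changes $q_n(u)$ only if $\Delta_n$ exceeds a fixed positive constant. That event has exponentially small probability, and both versions of $q_n(u)$ are at most $N/K(0)$. We may therefore assume that $T'$ is $\gamma$-Hölder and $c\le T'\le C$ on $[0,\infty)$.

By the representation of Rényi (1953), we may take

$$X_{(i)}=T(Z_i),\qquad Z_i=\sum_{l\le i}\frac{Y_l}{n-l+1},$$

with independent standard exponential $Y_1,\dots,Y_n$.

*Step 2: local counts.* Let $M_i$ be the number of observations within distance $b$ of $X_{(i)}$. Each spacing $X_{(l)}-X_{(l-1)}$ is at least $cY_l/n$. Also $\mathbb P(Y_1+\dots+Y_m\le x)\le e^x2^{-m}$. So there is a constant $C_1\ge1/a$ such that

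$$\mathbb P(M_i\ge m)\le Ce^{-cm}\qquad\text{for }m\ge C_1N. \tag{2.11}$$

For $l/n$ near $u$, the spacings are also at most $CY_l/n$. For small $c_0>0$, the $\lfloor c_0N\rfloor$ observations following $X_{(i)}$ therefore lie within $\rho b$ of it, except with probability $O(e^{-cN})$. When they do, $G_i\le C$. In all cases $G_i\le N/K(0)$. Hence $G_i$ and $M_i/N$ are bounded in every $L^r$.

Given $X_{(i)}=x$, the smaller and the larger observations form independent samples from $F$ conditioned to the two sides of $x$. Let $\varphi$ be bounded and measurable with bounded support. Then

$$\frac1N\sum_{j\ne i}\varphi\Big(\frac{X_{(j)}-X_{(i)}}b\Big)\xrightarrow{P}\frac1a\int\varphi. \tag{2.12}$$

Indeed, the conditional variance is $O_P(1/N)$. The conditional mean is

$$\frac{i-1}{nF(x)}\int_{-\infty}^0\varphi(y)f(x+by)\,dy+\frac{n-i}{n(1-F(x))}\int_0^\infty\varphi(y)f(x+by)\,dy, \tag{2.13}$$

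and $f$ is continuous at $Q(u)$ with value $1/a$. Taking $\varphi=K$ shows that $G_i\to a$ in probability.

*Step 3: derivatives.* Write $K'_{ij}=K'((X_{(j)}-X_{(i)})/b)$ for $j\ne i$, $K'_{ii}=0$, and $\lambda_l=n/(n-l+1)$. The variable $G_i$ is a Lipschitz function of $(Y_1,\dots,Y_n)$. Almost everywhere, $\partial G_i/\partial Y_l=A_{il}+B_{il}$, where

$$A_{il}=\frac{\lambda_lG_i^2}{N^2}\times\begin{cases}-\sum_{j\ge l}K'_{ij}T'(Z_j),&l>i,\\[2pt] T'(Z_i)\sum_{j<l}K'_{ij},&l\le i,\end{cases}$$

$$B_{il}=-1\{l\le i\}\,\frac{\lambda_lG_i^2}{N^2}\sum_{j\ge l}K'_{ij}\{T'(Z_j)-T'(Z_i)\}.$$

If $K'_{ij}\ne0$, then $|Z_j-Z_i|\le Cb$. By Step 2,

$$\|B_{il}\|_2\le Cb^\gamma/N=Cb^{\gamma-1}/n. \tag{2.14}$$

We compare $A_{il}$ with $c_{il}=a^2N^{-1}K(a(l-i)/N)$. Note that

$$|A_{il}|\le C\lambda_lG_i^2M_iN^{-2}\,1\{M_i\ge|l-i|\}.$$

If $|l-i|>C_1N$, then $c_{il}=0$ and $\lambda_l\le C|l-i|$. Hölder's inequality and (2.11) give $\|A_{il}\|_2\le Ce^{-c|l-i|}$.

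If $|l-i|\le C_1N$, then $NA_{il}$ is bounded in $L^4$. Consider a sequence of such pairs with $l>i$ and $(l-i)/N\to y$. Apply (2.12) to the indicator of $(0,ay]$. It shows that the sets $\{j\ge l\}$ and $\{j:X_{(j)}-X_{(i)}>ayb\}$ differ by $o_P(N)$ elements. A second use of (2.12) gives

$$\frac1N\sum_{j\ge l}K'_{ij}\xrightarrow{P}\frac1a\int_{ay}^\infty K'=-\frac{K(ay)}a.$$

Moreover, $\lambda_lT'(Z_j)\to a$ in probability, uniformly over the $j$ that contribute. Thus $NA_{il}\to a^2K(ay)$ in probability, and hence in $L^2$. For $l\le i$ the same limit follows from $\int_{-\infty}^{ay}K'=K(ay)$. By compactness, $\|A_{il}-c_{il}\|_2=o(1/N)$ uniformly in this range.

The two ranges together give, for some $\varepsilon_n\to0$,

$$\|A_{il}-c_{il}\|_2\le\varepsilon_nd_{l-i},\qquad d_m=N^{-1}e^{-|m|/N}. \tag{2.15}$$

*Step 4: linearisation.* For Lipschitz $\Phi$, the Poincaré inequality for independent standard exponential variables states that $\operatorname{Var}\Phi(Y)\le4\,\mathbb E|\nabla\Phi(Y)|^2$ (Bobkov and Ledoux (1997)).

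Put $c_l=\sum_ik_ic_{il}$. The sequence $(k*d)_l=\sum_ik_id_{l-i}$ has sum $O(1)$. Its maximum is at most $C\min(1/N,1/(nh))=C/(nw)$. By Minkowski's inequality, (2.14) and (2.15),

$$\operatorname{Var}\Big(q_n(u)-\sum_lc_lY_l\Big)\le C\varepsilon_n^2\sum_l(k*d)_l^2+\frac{Cb^{2\gamma-2}}n=o\Big(\frac1{nw}\Big). \tag{2.16}$$

The function $\psi_n=K_h*K_{b/a}$ is a probability density supported in $[-Cw,Cw]$. It is bounded by $C/w$ and has Lipschitz constant at most $C/w^2$. In particular, $\int\psi_n^2$ has exact order $1/w$. Since $K$ is Lipschitz with compact support,

$$c_l=\frac an\int K_h(t-u)K_{b/a}\Big(\frac{l-\lceil nt\rceil}n\Big)dt=\frac an\Big\{\psi_n\Big(\frac ln-u\Big)+O\Big(\frac1{Nw}\Big)\Big\},$$

and only $O(nw)$ of the $c_l$ are nonzero. It follows that $\sum c_l^2\sim\sigma_n^2$ and $\max c_l=O(1/(nw))=o(\sigma_n)$. Lyapunov's theorem applies to $\sum c_l(Y_l-1)$. Together with (2.16), this proves the variance formula and the normal limit.

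*Step 5: bias.* We expand the reciprocal to third order, as Delyon and Portier (2016) did for sums with fixed weight functions. Condition on $X_{(i)}=x$, and put $\xi=F(x)$. We may restrict to $|\xi-i/n|\le n^{-1/4}$, since the complement has probability at most $2e^{-2\sqrt n}$ and $G_i\le N/K(0)$.

Let $\eta=f_n(X_{(i)})$. By (2.13) with $\varphi=K$, its conditional mean is

$$m=f(x)+\frac{K(0)}N+\frac{\mu_2}2b^2f''(Q(u))+o(b^2)+O\Big(\Big|\xi-\frac in\Big|+\frac1n\Big).$$

Conditionally, $\eta$ is a sum of independent terms bounded by $C/N$. Its conditional variance is $(1+o(1))\int K^2/(aN)$. By Bernstein's inequality, its sixth central moment is $O(N^{-3})$. Now take expectations in the identity

$$\frac1\eta=\frac1m-\frac{\eta-m}{m^2}+\frac{(\eta-m)^2}{m^3}-\frac{(\eta-m)^3}{m^3\eta}.$$

The second term has mean zero. The last has mean $O(N^{-3/2})$, by the Cauchy–Schwarz inequality and Step 2. Since $1/f(x)=q(\xi)$ and $\mathbb E|\xi-i/n|=O(n^{-1/2})$, we obtain

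$$\mathbb EG_i=q\Big(\frac in\Big)-\frac{\mu_2}2b^2a^2f''(Q(u))-\frac{a^2}N\Big\{K(0)-\int K^2\Big\}+o\Big(b^2+\frac1N\Big)+O(n^{-1/2}).$$

Finally, $\sum_ik_iq(i/n)=a+\mu_2h^2q''(u)/2+o(h^2)+O(1/n)$. This gives (2.10). □

Since $\sqrt n\,\sigma_n\to\infty$, no centring constants make $\sqrt n\,q_n(u)$ tight.

## 3 Examples

(i) *Uniform distribution on $(0,1)$.* Let $b=h$ and $nh\to\infty$. The derivation of (2.9) used only (D1). So for every admissible kernel,

$$q_n(0)\xrightarrow{P}\log\mathcal K(1)-\log\mathcal K(0)=\log2.$$

Since $q_n$ is continuous, it is not uniformly consistent on $(0,1)$. Normalisation alone does not help, because $\bar q_n(0)\to2\log2$ in probability. A smaller inner bandwidth is also needed, as in Theorem 2.2(b).

(ii) *Uniform distribution on $[0,1]\cup[2,3]$.* Here $q=2$, and $Q$ jumps at $1/2$. With $h=n^{-1/5}$ and $b=n^{-1/2}$, for example, $\bar q_n$ is strongly uniformly consistent on $[0,1]$.

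Both estimators in (1.2) fail near $u=1/2$. Once both intervals have been sampled, $\sup q_n^{j2}\ge K(0)/h$. At the largest observation in $[0,1]$, $f_n$ tends in probability to $1/4$ when $nb\to\infty$, so $q_n^{j1}$ tends to $4$ there. In this example the second smoothing achieves a uniform consistency that neither single smoothing has.

(iii) *Exponential distribution with mean one.* Here $a=1/(1-u)$, $q''(u)=2a^3$ and $f''(Q(u))=1/a$. For the triangular and Epanechnikov kernels respectively, (2.10) becomes

$$\beta_n=\frac{2a^3h^2-ab^2}{12}-\frac{a^2}{3nb},\qquad\beta_n=\frac{2a^3h^2-ab^2}{10}-\frac{3a^2}{20nb}.$$

The two smoothing biases have opposite signs.

## 4 Comparison of Mean Square Errors

Let $q$ be positive and twice continuously differentiable near $u$, and let $nb\to\infty$. Theorem 2.3 gives

$$\mathbb E(q_n(u)-q(u))^2=\sigma_n^2+\beta_n^2+o\Big(\frac1{nw}+w^4+\frac1{(nb)^2}\Big).$$

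We draw three conclusions from that theorem.

(i) If $b=h$ and $nh^5\to\tau^2$ with $0\le\tau<\infty$, then

$$\sqrt{nh}\,(q_n(u)-q(u))\xrightarrow{d}N\Big(\frac{\tau\mu_2}2\{q''(u)-a^2f''(Q(u))\},\ a^2\int(K*K_{1/a})^2\Big).$$

This is the corrected form of Theorem 2.3 of Soni et al. (2012).

(ii) At the same bandwidth, the variance constants of $q_n^{j1}$ and $q_n^{j2}$ are $a^3\int K^2$ and $a^2\int K^2$ (Jones (1992)). The Fourier transform of $K$ has modulus less than one away from zero. By Plancherel's identity, the variance constant in (i) is therefore strictly smaller than both. This is in line with the simulations of Soni et al. (2012). The biases differ, so it does not imply a smaller mean square error at every bandwidth.

(iii) Suppose that $nw^5\to0$ and $K(0)\ne\int K^2$. The latter holds for both kernels of Section 3. Then $(q_n(u)-q(u))/\sigma_n$ tends in law to $N(0,1)$ if and only if $h=o(nb^2)$. Indeed, the only part of the standardised bias that need not vanish has exact order $\{w/(nb^2)\}^{1/2}$.

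## 5 Conclusions

For uncensored i.i.d. data and bandwidths tending to zero, the estimator (2.1) is consistent almost everywhere with no assumption on the distribution. Convergence in probability for all distributions requires exactly $nb\to\infty$. For nonincreasing $w$, almost sure convergence for all distributions requires in addition exactly $\liminf nw^2>0$. Jones's two estimators have the same threshold.

When $Q$ is continuously differentiable, uniform consistency on interior intervals needs only $nb\to\infty$ and $nw/\log n\to\infty$. On the class $\mathcal C$, normalisation and the choice $b=o(h)$ extend it to the endpoints and across gaps in the support. For positive, locally Lipschitz $q$, one variance formula covers every relative size of the two bandwidths with $nb\to\infty$.

Censored observations are not treated here, nor is uniform estimation in tails where $q$ is unbounded.
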